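# K log K Random Bases Match the Worst-Case Uniform Error of K Optimized Bases on Bounded Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rahimi and Recht showed that random Lipschitz ridge functions uniformly approximate, at the Monte Carlo rate, any mixture whose coefficients have bounded density with respect to the sampling distribution $p$. Optimized bases are now known to converge much faster. We close this gap, up to logarithmic oversampling, for every bounded family of basis functions. For each $K$ there is a distribution $q$, independent of $p$ and of the target, such that one draw of $O(K\log K)$ bases from $(p+q)/2$ approximates all these mixtures with high probability. The error is at most a universal constant times the worst-case error of optimally pruning a network with weights of unit $\ell_1$ norm to $K$ terms. No rate of decay is assumed, and the logarithm is necessary. For sampling from $p$ alone, we bound the error by the running average of the optimized errors, and this too is sharp. Both results rest on a new dimension-free inequality for Rademacher averages in normed spaces.**

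## I. Introduction

A network with one hidden layer can be built by optimizing its nonlinear units, or by drawing them at random and solving a convex problem for the output weights. Rahimi and Recht [1] asked how much accuracy the second method gives up. For mixtures with bounded density, they proved that $K$ random bases achieve error $O(K^{-1/2})$. This holds in $L_2$ for all bounded bases, and in $L_\infty$ for Lipschitz ridge functions under a moment condition. Since $K^{-1/2}$ is also the classical guarantee for optimized bases, they concluded that randomization loses nothing in the rate.

That argument compares two upper bounds. For a particular family of bases, the optimized error may decay like any power of $K$, or faster than every power. The question behind [1] is whether random bases keep pace with the actual optimized error, whatever it is.

We show that they do. On the class of [1], $O(K\log K)$ independent random bases match the worst-case error of $K$ optimized ones, provided half of the sampling mass is moved to a short list that depends only on the family and on $K$. We assume no smoothness, ridge structure or bound on the dimension, and the constants are universal. The result is stated for the uniform norm on an arbitrary set, so it includes $L_2$ and Sobolev norms. We also determine the best general bound when the list is omitted.

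As in [1], the benchmark is the worst case over all mixtures of unit mass, and individual targets may be easier. The results concern approximation. We give no efficient algorithm for finding the list, we do not bound the weights on its members, and the universal constants are large.

## II. Related Work

The rate $K^{-1/2}$ for optimized bases in Hilbert space is due to Maurey [2], Jones [3] and Barron [4]. Makovoz [5] improved it for compact families. In the uniform norm, the best rates come from discrepancy theory, through the work of Matoušek on zonoids [6] and of Siegel on powers of the ReLU [7]. These constructions start from a wide network for the target and prune it in a way that depends on the target.

For random bases, the closest general result is due to Bach [8]. He showed that sampling by leverage scores approximates the unit ball of a Reproducing Kernel Hilbert Space (RKHS) in $L_2$ at the rate given by the kernel's eigenvalues, up to logarithmic oversampling. Ming and Yu [9] use such sampling to obtain spectral rates. Fu and Wang [10] obtain optimal Sobolev rates for random sigmoidal networks, again with logarithmic oversampling. These results rely on Hilbert space structure or on a specific activation.

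By duality, our problem concerns recovering a function from its values. In that setting, Krieg and Ullrich [11] compare random samples with optimal linear measurements in $L_2$. Ullrich [12] bounds uniform recovery errors by entropy numbers at the cost of a factor of order $K$, which parallels the case $r=1$ of our Theorem 4.1. For axis-parallel boxes, it is known that discarding a small part of a random sample brings its discrepancy within logarithmic factors of the optimum [13], [14].

Our main inequality belongs to the line of work that began with Elton's theorem [15]. From Mendelson and Vershynin [16] we take an entropy bound, and also the idea of a separating tree built with square roots of probabilities. Our volume estimate is a continuous form of a counting argument of Rudelson and Vershynin [17]. The use of a second sample follows the $\varepsilon$-net theorem [18], and penalized Rademacher processes appear in [19], [20]. The usual counting of shattered sets pays a logarithm for the location of each set. The new step here replaces that counting by the removal of one coordinate at a time from a tree that carries all scales.

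## III. Approximation with Random Bases

Let $X$ be any set and $\Theta$ a measurable space. Let $\phi_\theta=\phi(\cdot\,;\theta)$ be real functions on $X$, measurable in $\theta$, with $|\phi|\le1$. Write $\|h\|=\sup_{x\in X}|h(x)|$. We assume that $\|\sum_i a_i\phi_{\theta_i}\|$ is measurable in $(\theta_i)$ for each finite vector $a$, as it is when $X$ is countable and in all our examples. Bases in the unit ball of any separable normed space fit this setting, with $X$ a countable norming set of functionals. Throughout, $C$ denotes a universal constant.

For a probability distribution $p$ on $\Theta$, the unit ball of the class studied in [1] is

$$\mathscr F_p=\Big\{f=\int\beta(\theta)\,\phi_\theta\,p(d\theta)\ :\ |\beta|\le1\Big\}.$$

We measure what optimization can achieve on the set $\mathscr B$ of finite networks $\sum_i a_i\phi_{\theta_i}$ with $\|a\|_1\le1$, in two ways.

- The *optimized error* $\sigma_K$ is the supremum, over such networks, of the least error obtainable by keeping at most $K$ of the network's units and giving them arbitrary new weights.
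- The *entropy number* $e_K$ is the infimum of the radii for which $2^K$ balls cover $\mathscr B$. No method that describes its approximant in $K$ bits has smaller worst-case error.

Both control the nonincreasing sequence of *shattering numbers*

$$v_k=\sup_{\theta_1,\dots,\theta_k}\ \min_{\|a\|_1=1}\Big\|\sum_{i=1}^k a_i\phi_{\theta_i}\Big\|. \tag{1}$$

Specifically,

$$v_m\le2\sigma_k\quad(m\ge\max\{2k,1\}),\qquad v_k\le4e_k. \tag{2}$$

To see this, suppose $m$ units have minimum $v>0$ in (1). Approximating their average with $k$ of them leaves error at least $v(m-k)/m$. If $2^m$ balls of radius $t$ cover $\mathscr B$, then $2^m$ balls of radius $2t/v$ cover the unit ball of $\ell_1^m$, and comparing volumes gives $v\le4t$.

Our main theorem says that random bases meet both benchmarks at every $K$.

*Theorem 3.1:* For every $K\ge1$ there is a distribution $q$, uniform on at most $4K$ points of $\Theta$ and depending only on $\phi$ and $K$, with the following property. Let $p$ be any distribution on $\Theta$, let $0<\delta<1$, and draw

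$$n\ge8K\log(12K/\delta)$$

parameters $\theta_1,\dots,\theta_n$ independently from $(p+q)/2$. With probability at least $1-\delta$, every $f\in\mathscr F_p$ has weights $c_1,\dots,c_n$ such that

$$\Big\|f-\sum_{k=1}^n c_k\phi_{\theta_k}\Big\|\le C\,v_{2K}\le4C\min\{\sigma_K,e_K\}. \tag{3}$$

One draw serves the whole class, and the target enters only through the convex problem that determines the weights.

The entropy benchmark covers optimizers that place their units anywhere in $\Theta$. Suppose $\Theta\subset\mathbb R^D$ is bounded and $\theta\mapsto\phi_\theta$ is Lipschitz. Suppose also that each member of $\mathscr B$ is within $t\le1/2$ of a network of $m$ freely placed units whose weights have $\ell_1$ norm at most $M$, where $M\ge1$. Rounding the parameters and weights gives $e_K\le3t$ for some $K=O(mD\log(mM/t))$, and (3) applies with this $K$.

The second theorem describes sampling from $p$ itself.

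*Theorem 3.2:* Let $p$ be any distribution on $\Theta$, let $0<\delta<1$, and draw $\theta_1,\dots,\theta_n$ independently from $p$. With probability at least $1-\delta$, every $f\in\mathscr F_p$ has weights with $|c_k|\le2/n$ such that

$$\Big\|f-\sum_{k=1}^n c_k\phi_{\theta_k}\Big\|\le\frac Cn\Big(\sum_{k=1}^n v_k+v_1\log\frac1\delta\Big). \tag{4}$$

By (2), $\sum_{k\le n}v_k\le4(\sigma_0+\dots+\sigma_{n-1})$. At fixed confidence, the error of $n$ random bases is therefore at most a constant times the average of the first $n$ optimized errors. This average cannot decay faster than $1/n$, which is why Theorem 3.1 needs $q$.

Both theorems are sharp.

*Proposition 3.3:*

1) For each $K$ there are a family with $\sigma_K=0$, a distribution $p$ and a target $f\in\mathscr F_p$ with the following property. For every sampling distribution, the probability that $f$ lies in the span of $n\le\frac14K\log K$ independent bases is $o(1)$ as $K\to\infty$.

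2) For each nonincreasing sequence $(b_k)$ in $[0,1]$ there is a family with $v_k=b_k$ and the following property. For every $n$, there are $p$ and $f\in\mathscr F_p$ such that the expected distance from $f$ to the span of $n$ draws from $p$ is at least $\frac1{4n}\sum_{k\le n}v_k$.

The upper bounds come from an inequality for convex sets. For a compact, convex, symmetric $G\subset\mathbb R^N$, let $v_k(G)$ be the largest $t$ such that the projection of $G$ onto some $k$ coordinates contains $[-t,t]^k$. Write $t^+=\max\{t,0\}$.

*Theorem 3.4:* For each $0<\eta<1$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Let $G$ be as above, let $\varepsilon$ be uniform on $\{\pm1\}^N$, and set

$$R(\varepsilon)=\max_{g\in G}\sum_{i=1}^N\big(\varepsilon_ig_i^+-\eta|g_i|\big).$$

Then for every positive $b\ge C_\eta v_1(G)$,

$$b\log\mathbb E\,e^{R(\varepsilon)/b}\le C_\eta\sum_{k=1}^Nv_k(G). \tag{5}$$

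Since $\langle\varepsilon,g\rangle\le R(\varepsilon)+R(-\varepsilon)+2\eta\|g\|_1$ on $G$, any vectors $y_1,\dots,y_N$ in a normed space satisfy

$$\mathbb E\Big\|\sum_i\varepsilon_iy_i\Big\|\le2\eta\max_{\pm}\Big\|\sum_i\pm y_i\Big\|+2C_\eta\sum_kv_k,$$

where the $v_k$ are their shattering numbers. Elton's theorem finds $\ell_1$ structure when the average signed sum is comparable to $N\max_i\|y_i\|$. Here it need only be comparable to the largest signed sum, and no factor depends on $N$.

The proofs are in the Appendix. Theorem 3.2 follows from Theorem 3.4 by duality. For Theorem 3.1, we find $4K$ bases modulo whose span the $k$th shattering number is $O(Kv_{2K}/k)$ for $k\le2K$. The harmonic sum in (4) then produces the factor $K\log K$.

## IV. Consequences for Reproducing Kernel Hilbert Spaces

The RKHS $\mathscr H$ of the kernel $\int\phi(x;\theta)\phi(y;\theta)\,p(d\theta)$ consists of the mixtures with $\beta\in L_2(p)$, and $\|f\|_{\mathscr H}$ is the least $L_2(p)$ norm of such a $\beta$. Rahimi and Recht pass from bounded mixtures to $\mathscr H$ by a density argument. The sample of Theorem 3.1 gives a quantitative bound on the entire space.

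*Theorem 4.1:* Under the hypotheses of Theorem 3.1, the following holds with probability at least $1-\delta$. For every $1\le r<\infty$ and every $f=\int\beta\phi_\theta\,dp$ with $\beta\in L_r(p)$, there are weights such that

$$\Big\|f-\sum_{k=1}^n c_k\phi_{\theta_k}\Big\|\le C\,K^{1/r}\,v_{2K}\,\|\beta\|_{L_r(p)}. \tag{6}$$

In particular, the error is at most $C\sqrt K\,v_{2K}\|f\|_{\mathscr H}$ for all $f\in\mathscr H$.

The example of stumps below shows that the factor $K^{1/r}$ cannot be reduced. Among these classes, the bounded-density class chosen in [1] is thus the only one for which a bound like (3) holds for every family.

## V. Examples

To apply the theorems, it suffices to find one small combination among any $k$ bases. Figure 1 summarizes the resulting bounds, which hold for every $p$. In this section $\delta$ is fixed, and constants may depend on the family.

| Bases | $v_k$ | $n$ draws from $p$ | $n$ draws from $(p+q)/2$ |
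|---|---|---|---|
| Fourier, bounded frequencies | $e^{-ck^{1/d}}$ | $1/n$ | $e^{-c(n/\log n)^{1/d}}$ |
| Stumps | $1/k$ | $(\log n)/n$ | $(\log n)/n$ |
| Bins, pitch bounded below | $(\log k)^{d+1/2}/k$ | $(\log n)^{d+3/2}/n$ | $(\log n)^{d+3/2}/n$ |
| ReLU$^m$, with $s=\frac12+\frac{2m+1}{2d}$ | $k^{-s}$ | $n^{-\min\{s,1\}}$ if $s\ne1$ | $((\log n)/n)^{s}$ |

Fig. 1. Upper bounds on the shattering numbers and on the uniform error over $\mathscr F_p$, for inputs in $\mathbb R^d$.

*a) Random Fourier Bases:* Let $\phi(x;\theta)=\cos(\omega'x+b)$, with $|\omega'x|\le B$ for all admissible $\omega$ and $x$. Each basis function is within $B^m/m!$ of a polynomial of degree less than $m$. Any $k>m^d$ such polynomials are linearly dependent, so $v_k\le B^m/m!$.

*b) Random Stumps:* Let $\phi(x;\theta)=\operatorname{sgn}(x_i-t)$, with $\operatorname{sgn}0=1$. Sorting the thresholds in each coordinate and alternating signs gives $v_k\le2d/k$. Theorem 3.2 then gives error $O(d\log(en/d)/n)$ for $n\ge d$, with a constant independent of $d$.

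Now take $X=[0,1]$ and $p$ uniform on $[0,1]$. By the argument for Proposition 3.3, $O(K\log K)$ independent thresholds from any distribution leave an empty interval of length $\ell\ge c/K$ with probability tending to one. Let $\beta$ be $\ell^{-1/r}$ on that interval and zero elsewhere. The target rises by $2\ell^{1-1/r}$ across an interval on which every approximant is constant. The error is therefore at least $c'K^{1/r-1}$, while $v_{2K}\le1/K$. So (6) is sharp.

*c) Random Bins:* Let $X=[0,1]^d$. Let $\theta$ specify an axis-aligned grid, with pitch bounded below, together with a value in $[-1,1]$ for each half-open bin. Each $\phi_\theta$ is a bounded combination of a bounded number of orthant indicators. The matrix of values of $k$ such functions has $O(k^d)$ distinct rows. By the bound for orthants in [21], it has factorization norm $\gamma_2=O(\log^dk)$. A matrix with $m\ge2$ rows has discrepancy $O(\gamma_2\sqrt{\log m})$ [21], which gives the entry in Figure 1. For sampling from $p$, only the grids need to be drawn, since the approximant lies in the span of their bins.

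*d) Random ReLU Powers:* Let $\phi(x;\theta)=2^{-m}((\omega'x+b)^+)^m$ on the unit ball, with $m\ge1$, $\|\omega\|_2=1$ and $|b|\le1$. The construction proving [7, Proposition 1] reweights an average of $k$ such units so that a fixed fraction of the weights vanish, at uniform error $O(k^{-s})$. Hence $v_k=O(k^{-s})$. Theorem 3.1 attains the exponent $s$ of optimized networks for all $m$ and $d$, with no regularity assumption on $p$.

## Appendix

*a) Proof of Theorem 3.4:* We use the following result [16, Theorem 1]. A class $\mathscr A$ of functions *$t$-shatters* a set $S$ if there is a function $h$ such that, for each $S'\subset S$, some member of $\mathscr A$ is at most $h$ on $S'$ and at least $h+t$ on $S\setminus S'$. Let $\mathrm{vc}(\mathscr A,t)$ be the largest size of such a set. If $\mathscr A$ is bounded by 1, then for every probability measure $\mu$ its covering numbers satisfy

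$$\log N(\mathscr A,t,L_2(\mu))\le C_0\,\mathrm{vc}(\mathscr A,c_0t)\log(2/t),\qquad0<t<1, \tag{7}$$

where $C_0,c_0>0$ are universal.

In this proof $v_k$ means $v_k(G)$. The case $G=\{0\}$ is trivial, so by scaling we assume $v_1=1$. Thus $G\subset[-1,1]^N$. Set

$$\kappa=\eta/10,\qquad a_j=(1-\kappa)^j,\qquad d_j=a_j-a_{j+1}=\kappa a_j\qquad(j\ge0).$$

At each *level* $j$, divide the line into

$$U_j^+=[a_j,\,a_j/\kappa],\qquad U_j^-=[-a_j/\kappa,\,a_{j+1}],\qquad U_j^*=\mathbb R\setminus(U_j^+\cup U_j^-).$$

For $|t|\le1$,

$$\Big|t^+-\sum_jd_j\mathbf 1\{t\ge a_j\}\Big|\le\kappa|t|,\qquad\sum_jd_j\mathbf 1\{t\in U_j^*\}\le3\kappa|t|. \tag{8}$$

For $t>0$, the first sum is the largest $a_j$ not exceeding $t$. In the second sum, the level with $a_{j+1}<t<a_j$, if there is one, contributes at most $2\kappa|t|$. The levels with $a_j<\kappa|t|$ together contribute at most $\kappa|t|$.

For $I\subset[N]=\{1,\dots,N\}$, an *$I$-tree* is a finite rooted tree with the following structure.

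- Each leaf is labeled by a point of $G$.
- Each internal node has a label $(i,j)$, with coordinate $i\in I$ and level $j\ge0$, and has two children, marked $+$ and $-$. Every leaf $g$ in the subtree of the $\pm$ child has $g_i\in U_j^\pm$.
- Levels are nondecreasing along each path from the root.

Since $U_j^+$ and $U_j^-$ are disjoint, distinct leaves have distinct labels, and no pair $(i,j)$ occurs twice on a path.

Give a leaf $g$ the *value* $-\kappa^2\sum_{i\in I}|g_i|$. Give a node of level $j$, whose children have values $V_+$ and $V_-$, the value

$$V=a_j\log\big(e^{V_+/a_j}+e^{V_-/a_j}\big). \tag{9}$$

The value of a tree is the value of its root. Let $W$ be the supremum of the values of $[N]$-trees. Lemma A.1 bounds $R$ in terms of $W$, and Lemmas A.2 and A.3 bound $W$.

*Lemma A.1:* If $\varepsilon$ has any distribution on $\{\pm1\}^N$, with relative entropy $D$ with respect to the uniform distribution, then

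$$\mathbb ER(\varepsilon)\le(D+2W+1/\kappa)/\kappa.$$

*Proof:* Let $g=g(\varepsilon)$ be a maximizer in the definition of $R$. Let $\nu$ be its distribution, and let $G_0$ be the finite support of $\nu$.

For nonempty $B\subset G_0$, let $V_j(B)$ be the supremum of the values of $[N]$-trees with leaves in $B$ and all levels at least $j$. This quantity is nondecreasing in $B$, nonincreasing in $j$, and at most $\log|B|$. It is at least $-\kappa^2\|y\|_1$ for every $y\in B$. Put $Z_j(B)=e^{V_j(B)/a_j}$.

For a coordinate $i$, let $B^+,B^-,B^*$ be the parts of $B$ on which that coordinate lies in $U_j^+,U_j^-,U_j^*$. If $B^+$ and $B^-$ are both nonempty, joining two trees under a root labeled $(i,j)$ gives

$$Z_j(B)\ge Z_j(B^+)+Z_j(B^-). \tag{10}$$

We partition a given set $B$ at level $j$ as follows. Having chosen $B_1,\dots,B_{l-1}$, let $Q_l$ be the remainder of $B$. Choose a nonempty $B_l\subset Q_l$ that maximizes $\sqrt{\nu(B_l)}/Z_j(B_l)$. Continue until $B$ is exhausted.

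If $B_l^+$ and $B_l^-$ are nonempty, maximality and (10) give $\sqrt{\nu(B_l^+)}+\sqrt{\nu(B_l^-)}\le\sqrt{\nu(B_l)}$. Squaring shows that

$$\min\{\nu(B_l^+),\nu(B_l^-)\}\le\tfrac12\nu(B_l^*). \tag{11}$$

This is trivial if either part is empty, so it holds for every cell and every coordinate.

Let $\pi_l=\nu(B_l)/\nu(B)$ and $r_l=\nu(Q_l)/\nu(B)$. Comparing $B_l$ with the competitor $Q_l$, and using $Z_j(Q_l)\le Z_j(B)$, gives

$$\tfrac{a_j}2\log(1/\pi_l)+V_j(B_l)\le V_j(B)+\tfrac{a_j}2\log(1/r_l).$$

Since $\sum_l\pi_l\log(1/r_l)\le\int_0^1\log(1/r)\,dr=1$, it follows that

$$\frac{a_j}2\sum_l\pi_l\log\frac1{\pi_l}+\sum_l\pi_lV_{j+1}(B_l)\le V_j(B)+\frac{a_j}2. \tag{12}$$

Partition $G_0$ at level 0, partition each resulting cell at level 1, and so on. Let $Y_j$ be the cell containing $g$ after level $j$. Let $h_j$ be the Shannon entropy of $Y_j$, with $h_{-1}=0$. Average (12) over cells and sum over $j$. The terms $\mathbb EV_{j+1}(Y_j)$ telescope, and each is at least $-\kappa^2\mathbb E\|g\|_1$. Therefore

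$$\sum_jd_jh_j=\sum_ja_j(h_j-h_{j-1})\le2W+2\kappa^2\,\mathbb E\|g\|_1+1/\kappa. \tag{13}$$

Define $F_j\in\{0,1\}^N$, a function of $Y_j$, by setting $F_{j,i}=1$ when $\nu(Y_j^+)>\nu(Y_j^-)$ for coordinate $i$. By (11),

$$\Pr\big[F_{j,i}\ne\mathbf 1\{g_i\ge a_j\}\big]\le\tfrac32\Pr[g_i\in U_j^*].$$

By (8), the vector $F=\sum_jd_jF_j$ then satisfies

$$\mathbb E\|F-g^+\|_1\le6\kappa\,\mathbb E\|g\|_1,\qquad\mathbb E\|F\|_1\le4\,\mathbb E\|g\|_1. \tag{14}$$

The pair $(\varepsilon,Y_j)$ has relative entropy $D+h_j$ with respect to the product of the uniform distribution and the law of $Y_j$. Under that product, $\exp(\kappa\langle\varepsilon,F_j\rangle-\kappa^2\|F_j\|_1/2)$ has mean at most 1. The variational formula for relative entropy gives

$$\mathbb E\langle\varepsilon,F_j\rangle\le\tfrac\kappa2\,\mathbb E\|F_j\|_1+(D+h_j)/\kappa.$$

Sum with the weights $d_j$, which add up to 1, and apply (13) and (14):

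$$\mathbb E\langle\varepsilon,g^+\rangle\le10\kappa\,\mathbb E\|g\|_1+(D+2W+1/\kappa)/\kappa.$$

Since $10\kappa=\eta$, this is the claim. ∎

Next we define a random walk from the root of an $I$-tree. At a node $z$ with value (9), give the children the probabilities $e^{(V_\pm-V)/a_j}$. Call the more probable child *heavy*, breaking ties arbitrarily, and let $\rho_z\le1/2$ be the probability of the other child. With probability $2\rho_z$, the walk *tosses* a fair sign and moves to the child with that sign. Otherwise it moves to the heavy child. This realizes the given probabilities.

From now on, $g$ denotes the leaf that the walk reaches. Let $T_i=a_j$ if the walk's first toss at a node with coordinate $i$ occurs at level $j$, and let $T_i=0$ if there is no such toss. Put $w_i=\mathbb ET_i$.

*Lemma A.2:* If an $I$-tree has value $V$ and $i\in I$, then some $(I\setminus\{i\})$-tree has value at least

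$$V+\kappa^2\,\mathbb E|g_i|-2w_i/\kappa.$$

*Proof:* Replace every node with coordinate $i$ by its heavy child, discarding the other subtree. The result is an $(I\setminus\{i\})$-tree. Let $V'$ be its value. Let $\mathbb E'$ refer to the walk on the original tree that is forced to take the heavy child at nodes with coordinate $i$.

Compare old and new values from the leaves upward. A leaf gains $\kappa^2|g_i|$. At a retained node, convexity of (9) shows that the gain is at least the average of the children's gains under the old probabilities. At a removed node $z$ of level $j(z)$, the gain is that of the heavy child plus $a_{j(z)}\log(1-\rho_z)$, and $\log(1-\rho_z)\ge-2\rho_z$. Hence

$$V'-V\ge\kappa^2\,\mathbb E'|g_i|-\mathbb E'\sum_z2\rho_za_{j(z)}, \tag{15}$$

where the sum runs over the visited nodes with coordinate $i$.

Mark each of these nodes independently with probability $2\rho_z$. Couple the two walks so that they agree until the first marked node, where the original walk makes its first toss at coordinate $i$. The marked nodes have strictly increasing levels, so their values of $a_{j(z)}$ sum to at most $T_i/\kappa$. The last expectation in (15) is thus at most $w_i/\kappa$.

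If no node is marked, the walks reach the same leaf. Otherwise the original walk ends with $|g_i|\le T_i/\kappa$, by the definition of $U_j^\pm$. So $\mathbb E|g_i|\le\mathbb E'|g_i|+w_i/\kappa$. Substituting both bounds into (15) proves the lemma. ∎

Set $L=2/\kappa^3$. By Lemma A.2, a coordinate with $\mathbb E|g_i|\ge Lw_i$ can be removed at no cost. The next lemma shows that the remaining coordinates produce large cubes. Let $m(t)=\#\{k\le N:v_k\ge t\}$.

*Lemma A.3:* There is $c>0$, depending only on $\kappa$, with the following property. Suppose that for some $I$-tree, some $\tau>0$ and some $S\subset I$,

$$\tau\le w_i\le2\tau\quad\text{and}\quad\mathbb E|g_i|\le Lw_i\qquad(i\in S).$$

Then $m(c\tau)\ge c|S|$.

*Proof:* Assume that $S$ is nonempty. Let $\gamma=\kappa/(64L)$ and $M_j=1+\lfloor\gamma a_j/\tau\rfloor$. The sequence $M_j$ is nonincreasing, and

$$M_j-1\le\gamma a_j/\tau,\qquad a_j/M_j\le\tau/\gamma. \tag{16}$$

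Let $\xi$ be uniform on $\{\pm1\}^S$. Start $M_0$ walkers at the root and move them in stages $j=0,1,\dots$. In stage $j$, only walkers $1,\dots,M_j$ move. They take turns in a fresh uniformly random order, and each follows the walk until it is at a leaf or at a node of level greater than $j$.

For $i\in S$, the first toss made by any walker at coordinate $i$ uses the sign $\xi_i$. We say that this walker *reads* $i$. All other tosses use fresh signs.

Each $\xi_i$ is used at most once, and is independent of everything that precedes its use. So when $\xi$ is not conditioned on, the walkers follow independent copies of the walk, each stopped after its last stage. Walker 1 always reaches a leaf. Let $g$ and $T_i$ refer to walker 1, and put

$$\bar g(\xi)=\mathbb E[g\mid\xi].$$

By convexity, $\bar g(\xi)\in G$. We show that $\bar g_i$ remains correlated with $\xi_i$ after truncation at a constant multiple of $\tau$.

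Fix $i\in S$. Let $O_i$ be the event that some walker other than walker 1 tosses at coordinate $i$. This event is independent of $(g,T_i)$. A union bound and (16) give

$$\Pr[O_i]\le\sum_j(M_j-1)\Pr[T_i=a_j]\le\gamma w_i/\tau\le2\gamma.$$

Define

$$s_i(\xi)=\mathbb E\big[T_i\,\mathbf 1\{\text{walker 1 reads }i\}\mid\xi\big],\qquad u_i(\xi)=\mathbb E\big[g_i\,\mathbf 1\{\text{no other walker reads }i\}\mid\xi\big].$$

Conditionally on $\xi$, the process through stage $j$ is invariant in law under permutations of walkers $1,\dots,M_j$. Therefore

$$0\le s_i(\xi)=\sum_j\frac{a_j}{M_j}\Pr[i\text{ is read in stage }j\mid\xi]\le\frac\tau\gamma. \tag{17}$$

Using the independence of $O_i$ and the bound $\mathbb E|g_i|\le2L\tau$, we also have

$$\mathbb Es_i\ge(1-2\gamma)w_i\ge\tau/2,\qquad\mathbb E|u_i|\le2L\tau,\qquad\mathbb E|u_i-\bar g_i|\le4\gamma L\tau=\kappa\tau/16. \tag{18}$$

Let $\xi^\pm$ be $\xi$ with its $i$th entry set to $\pm1$. Run the process for $\xi^+$ and for $\xi^-$ with the same auxiliary randomness. The two runs agree until $i$ is read, so $s_i$ does not depend on $\xi_i$. If $i$ is never read, the runs give the same $g$. If another walker reads $i$, both runs contribute zero to $u_i$. If walker 1 reads $i$ at level $j$, then $g_i\in U_j^+$ in the first run and $g_i\in U_j^-$ in the second, so the first value exceeds the second by at least $d_j=\kappa T_i$. Thus

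$$u_i(\xi^+)-u_i(\xi^-)\ge\kappa s_i(\xi)\ge0. \tag{19}$$

Let $H=16L\tau/\gamma$, and let $\psi(t)=\max\{-H,\min\{t,H\}\}$. By Markov's inequality, the probability that $|u_i(\xi^+)|$ or $|u_i(\xi^-)|$ exceeds $H$ is at most $2\mathbb E|u_i|/H\le\gamma/4$. Since $\psi$ is nondecreasing, (17)–(19) give

$$\mathbb E\,\xi_i\psi(u_i)=\tfrac12\mathbb E\big[\psi(u_i(\xi^+))-\psi(u_i(\xi^-))\big]\ge\frac\kappa2\Big(\frac\tau2-\frac\tau\gamma\cdot\frac\gamma4\Big)=\frac{\kappa\tau}8.$$

As $\psi$ is 1-Lipschitz, (18) yields $\mathbb E\,\xi_i\psi(\bar g_i)\ge\kappa\tau/16$.

The class $\mathscr A=\{(\psi(y_i)/H)_{i\in S}:y\in G\}$ is bounded by 1, and we have shown that

$$\mathbb E\max_{z\in\mathscr A}\langle\xi,z\rangle\ge\alpha|S|,\qquad\alpha=\frac{\kappa\tau}{16H}=\frac{\kappa\gamma}{256L}.$$

Take an $\alpha/2$-net of $\mathscr A$ in $L_2$ of the uniform measure on $S$. Its points may be taken in $[-1,1]^S$. If the net has $\mathcal N$ points, the expectation above is at most $\alpha|S|/2+\sqrt{2|S|\log\mathcal N}$. Hence $\log\mathcal N\ge\alpha^2|S|/8$. By (7), $\mathscr A$ shatters at scale $c_0\alpha/2$ a set $S'$ with

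$$|S'|\ge\frac{\alpha^2|S|}{8C_0\log(4/\alpha)}.$$

Because $\psi$ is nondecreasing and 1-Lipschitz, each sign pattern $\zeta$ on $S'$ admits $y,y'\in G$ with $\zeta_i(y_i-y_i')\ge c_0\alpha H/2$ for all $i\in S'$. The points $(y-y')/2$ belong to $G$. Comparing support functions, the projection of $G$ onto $S'$ contains the centered cube of half-side $c_0\alpha H/4=c_0\kappa\tau/64$. So $m(c_0\kappa\tau/64)\ge|S'|$. Since $\alpha$ depends only on $\kappa$, the lemma follows. ∎

We now bound $W$. Define

$$\bar m(t)=\frac1c\sum_{l\ge0}m(c2^lt),\qquad\tau_k=\sup\{t>0:\bar m(t)\ge k\},$$

with $\sup\emptyset=0$. Consider an $I$-tree with $|I|=k\ge1$. If some $i\in I$ has $\mathbb E|g_i|\ge Lw_i$, Lemma A.2 removes that coordinate without lowering the value.

Otherwise every $w_i$ is positive. Let $\tau=\min_{i\in I}w_i$. Applying Lemma A.3 to each set $\{i:2^l\tau\le w_i<2^{l+1}\tau\}$ gives $k\le\bar m(\tau)$, so $\tau\le\tau_k$. Lemma A.2 then removes a minimizing coordinate at cost at most $2\tau_k/\kappa$.

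Repeat this step, each time using the walk of the new tree, until $I$ is empty. An $\emptyset$-tree is a single leaf of value zero. Since $\bar m$ is nonincreasing and $\int_0^\infty m(t)\,dt=\sum_kv_k$,

$$W\le\frac2\kappa\sum_{k=1}^N\tau_k\le\frac2\kappa\int_0^\infty\bar m(t)\,dt=\frac4{\kappa c^2}\sum_{k=1}^Nv_k.$$

Combine this with Lemma A.1 and $1=v_1\le\sum_kv_k$. For every distribution of $\varepsilon$ we obtain $\mathbb ER\le C_\eta(D+\sum_kv_k)$. The left side of (5) is the supremum of $\mathbb ER-bD$ over these distributions, which proves the theorem. ∎

*b) Proof of Theorem 3.2:* We prove a version that is also needed for Theorem 3.1. For a finite set $A\subset\Theta$, let $\|h\|_A$ be the distance from $h$ to the span of $\{\phi_\theta:\theta\in A\}$. Define $v_k^A$ by (1) with this seminorm. We establish (4) for $\|\cdot\|_A$ and $v_k^A$. The theorem is the case $A=\emptyset$. If $v_1^A=0$, all bases and their mixtures lie in that span and there is nothing to prove.

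For a tuple $\theta=(\theta_1,\dots,\theta_n)$, let

$$G_A(\theta)=\Big\{g\in\mathbb R^n:\ \langle a,g\rangle\le\Big\|\sum_ka_k\phi_{\theta_k}\Big\|_A\text{ for all }a\Big\}. \tag{20}$$

This set is compact, convex and symmetric, and its support function is the seminorm in (20). Its coordinate projections are therefore the sets belonging to the corresponding subtuples. In particular, $v_k(G_A(\theta))\le v_k^A$.

Let $\theta$ be the sample and $\theta'$ an independent copy. The minimax theorem gives

$$\Delta(\theta,\theta'):=\max_{\|a'\|_\infty\le1}\ \min_{\|a\|_\infty\le2}\Big\|\sum_ka_k'\phi_{\theta_k'}-\sum_ka_k\phi_{\theta_k}\Big\|_A=\max_{(g,g')\in G_A(\theta,\theta')}\big(\|g'\|_1-2\|g\|_1\big).$$

For $f\in\mathscr F_p$, we have $nf=\mathbb E_{\theta'}\sum_k\beta(\theta_k')\phi_{\theta_k'}$ at every point of $X$. For each $\theta'$, set $a_k'=\beta(\theta_k')$, and choose a nearly minimizing $a$ and a nearly closest element of the span. These can be chosen measurably from countable dense sets, and they are uniformly bounded. Averaging them over $\theta'$ shows that

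$$\sup_{f\in\mathscr F_p}\ \min_{\|c\|_\infty\le2/n}\Big\|f-\sum_kc_k\phi_{\theta_k}\Big\|_A\le\frac{\bar\Delta(\theta)}n,\qquad\bar\Delta(\theta)=\mathbb E_{\theta'}\Delta(\theta,\theta'). \tag{21}$$

Now write

$$\|g'\|_1-2\|g\|_1=\tfrac32\sum_k(|g_k'|-|g_k|)-\tfrac12(\|g\|_1+\|g'\|_1).$$

Take independent uniform signs $\varepsilon_k$, and exchange $\theta_k$ with $\theta_k'$ whenever $\varepsilon_k=-1$. This preserves the law of $\Delta$, and it multiplies the $k$th term of the sum by $\varepsilon_k$. Maximize over $g$ and $g'$ separately and use $|t|=t^++(-t)^+$. The result is at most

$$3R_{\theta'}(\varepsilon)+3R_\theta(-\varepsilon),$$

where $R_\theta$ is the function in Theorem 3.4 for $G_A(\theta)$ and $\eta=1/6$.

Let $b=C_{1/6}v_1^A$. Jensen's inequality, the Cauchy–Schwarz inequality and (5) give

$$\mathbb E\,e^{\bar\Delta/(6b)}\le\exp\Big(\frac{C_{1/6}}b\sum_{k=1}^nv_k^A\Big).$$

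By Markov's inequality, with probability at least $1-\delta$,

$$\bar\Delta\le6C_{1/6}\Big(\sum_{k=1}^nv_k^A+v_1^A\log\frac1\delta\Big).$$

Together with (21), this proves the claim. ∎

*c) Proof of Theorem 3.1:* The list is supplied by the following lemma.

*Lemma A.4:* For every $J\ge1$ there is a set $A\subset\Theta$ with $|A|<2J$ such that

$$v_k^A\le100\,v_J\max\{1,J/k\}\qquad(k\ge1).$$

*Proof:* If $v_J=0$, the bases span a space of dimension less than $J$, and we let $A$ index a basis of that space. Otherwise put $s=3v_J$.

Let $Q\subset\mathbb R^m$ be compact and convex. Write $P_S$ for the projection onto the coordinates in $S$, and give a point zero-dimensional volume 1. We claim that

$$\operatorname{vol}(Q)\le\sum_Ss^{m-|S|}\operatorname{vol}(P_SQ), \tag{22}$$

where the sum runs over those $S$ for which $P_SQ$ contains a translate of $[0,s]^S$.

To see this, let $\mathbf u$ be the first coordinate vector. Intersecting $Q$ with $Q-s\mathbf u$ shortens each chord in that direction by at most $s$. Hence

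$$\operatorname{vol}(Q)\le\operatorname{vol}\big(Q\cap(Q-s\mathbf u)\big)+s\operatorname{vol}(P_{\{2,\dots,m\}}Q).$$

Apply the same step in the second coordinate to both sets on the right, and continue. At the end there is one convex set $Q_S\subset\mathbb R^S$ for each choice $S$ of the coordinates in which we intersected. It appears with coefficient $s^{m-|S|}$ and satisfies $Q_S+[0,s]^S\subset P_SQ$. Discarding the empty sets gives (22).

For a finite $A\subset\Theta$, let $G(A)$ be the set (20) formed from the elements of $A$ and the original norm. Put

$$\Lambda(A)=\operatorname{vol}(G(A))/(4s)^{|A|},\qquad\Lambda_0=\sup_{|A|<2J}\Lambda(A).$$

Then $1\le\Lambda_0<\infty$, since $\Lambda(\emptyset)=1$ and $G(A)\subset[-1,1]^A$.

A symmetric convex set that contains a cube also contains its centered translate. As $s/2>v_J$, only sets with $|S|<J$ occur in (22) for $Q=G(A)$. So if $|A|=m\ge2J$,

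$$\Lambda(A)\le2^m\,4^{-(m-J+1)}\Lambda_0\le\Lambda_0.$$

Thus $\Lambda\le\Lambda_0$ on all finite sets. Choose $A$ with $|A|<2J$ and $\Lambda(A)\ge\Lambda_0/2$.

Let $B$ consist of $k\le J$ parameters whose minimum in (1), for the seminorm $\|\cdot\|_A$, is $v>0$. These parameters are distinct and lie outside $A$. By (20), the section of $G(A\cup B)$ on which the coordinates in $A$ vanish is $G_A(B)$, and it contains $[-v,v]^k$.

The Rogers–Shephard inequality [22] states that a convex body $Q\subset\mathbb R^{m+k}$ and a $k$-dimensional subspace $E$ satisfy

$$\operatorname{vol}(Q\cap E)\operatorname{vol}(P_{E^\perp}Q)\le\binom{m+k}k\operatorname{vol}(Q).$$

It follows that

$$(2v)^k\le\binom{|A|+k}k\frac{\operatorname{vol}G(A\cup B)}{\operatorname{vol}G(A)}\le2\Big(\frac{3eJ}k\Big)^k(4s)^k.$$

Hence $v\le36e\,v_JJ/k\le100\,v_JJ/k$. For $k>J$, we simply use $v_k^A\le v_k\le v_J$. ∎

Apply the lemma with $J=2K$. Let $q$ be uniform on $A$, or any point mass if $A$ is empty. Generate each sample by tossing a fair coin to choose between $p$ and $q$.

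The probability that some element of $A$ is never drawn is at most $4Ke^{-n/(8K)}\le\delta/3$. By Hoeffding's inequality, the number $n'$ of draws from $p$ is less than $n/4$ with probability at most $e^{-n/8}\le\delta/3$.

Condition on coin tosses with $n'\ge n/4$, and apply part b) to the draws from $p$. Except with probability $\delta/3$, every $f\in\mathscr F_p$ is approximated in $\|\cdot\|_A$ by a combination of these draws, with error at most

$$\frac C{n'}\Big(\sum_{k\le n'}v_k^A+v_1^A\log\frac3\delta\Big)\le100\,Cv_{2K}\Big(1+\frac{2K}{n'}\Big(1+\log\frac{6K}\delta\Big)\Big)\le300\,Cv_{2K}.$$

When all of $A$ has been drawn, this bounds the uniform distance from $f$ to the span of the sample. The second inequality in (3) follows from (2). ∎

*d) Proof of Proposition 3.3:* For part 1, let $X=\Theta=[K]$ and $\phi(x;\theta)=\mathbf 1\{x=\theta\}$. Then $\sigma_K=0$. For uniform $p$, the constant function $1/K$ belongs to $\mathscr F_p$, and it lies in the span of a sample only if all $K$ parameters are drawn.

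Under any sampling distribution, at least $K/2$ parameters have probability at most $2/K$. Each of these is missed with probability at least $(1-2/K)^n\ge K^{-1/2-o(1)}$. These events are pairwise negatively correlated. By Chebyshev's inequality, some parameter is missed with probability tending to one.

For part 2, let $X=\{\pm1\}^{\mathbb N}$ and $\phi(x;k)=b_kx_k$. Then $\|\sum_ka_k\phi_k\|=\sum_kb_k|a_k|$, so $v_k=b_k$. Take $p$ uniform on $[2n]$ and $f=\frac1{2n}\sum_{k\le2n}\phi_k$. Each $k\le2n$ is missed with probability $(1-\frac1{2n})^n\ge\frac12$, and it then contributes $b_k/(2n)$ to the error. ∎

*e) Proof of Theorem 4.1:* Work on the event constructed in part c), and assume $\|\beta\|_{L_r(p)}=1$. Let $M=K^{1/r}$. Split $f=f_1+f_2$ according to whether $|\beta|\le M$ or $|\beta|>M$.

Since $f_1\in M\mathscr F_p$, its distance from the span of the sample is at most $CMv_{2K}$. Averaging as in part b), and using Lemma A.4,

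$$\|f_2\|_A\le v_1^A\int_{|\beta|>M}|\beta|\,dp\le200\,Kv_{2K}M^{1-r}=200\,K^{1/r}v_{2K}.$$

The sample contains $A$, so adding the two bounds gives (6). ∎

## References

[1] A. Rahimi and B. Recht, "Uniform approximation of functions with random bases," in *46th Annual Allerton Conference on Communication, Control, and Computing*, 2008, pp. 555–561.

[2] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[3] L. K. Jones, "A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training," *Annals of Statistics*, vol. 20, 1992.

[4] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Transactions on Information Theory*, vol. 39, 1993.

[5] Y. Makovoz, "Random approximants and neural networks," *Journal of Approximation Theory*, vol. 85, 1996.

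[6] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Mathematica*, vol. 177, 1996.

[7] J. W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv:2307.15285.

[8] F. Bach, "On the equivalence between kernel quadrature rules and random feature expansions," *Journal of Machine Learning Research*, vol. 18, 2017.

[9] P. Ming and H. Yu, "Spectral convergence of random feature method in multiple dimensions," arXiv:2609.03401, 2026.

[10] Z. Fu and Y. Wang, "Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks," arXiv:2608.19797, 2026.

[11] D. Krieg and M. Ullrich, "Function values are enough for $L_2$-approximation," *Foundations of Computational Mathematics*, vol. 21, 2021.

[12] M. Ullrich, "Sampling and entropy numbers in the uniform norm," arXiv:2507.20770, 2025.

[13] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas, "The power of online thinning in reducing discrepancy," *Probability Theory and Related Fields*, vol. 174, 2019.

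[14] G. Smirnov and R. Vershynin, "Thinning to improve two-sample discrepancy," arXiv:2506.20932, 2025.

[15] J. Elton, "Sign-embeddings of $\ell_1^n$," *Transactions of the American Mathematical Society*, vol. 279, 1983.

[16] S. Mendelson and R. Vershynin, "Entropy and the combinatorial dimension," *Inventiones Mathematicae*, vol. 152, 2003.

[17] M. Rudelson and R. Vershynin, "Combinatorics of random processes and sections of convex bodies," *Annals of Mathematics*, vol. 164, 2006.

[18] D. Haussler and E. Welzl, "$\varepsilon$-nets and simplex range queries," *Discrete and Computational Geometry*, vol. 2, 1987.

[19] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *Conference on Learning Theory*, 2015.

[20] N. Zhivotovskiy and S. Hanneke, "Localization of VC classes: Beyond local Rademacher complexities," *Theoretical Computer Science*, vol. 742, 2018.

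[21] J. Matoušek, A. Nikolov, and K. Talwar, "Factorization norms and hereditary discrepancy," *International Mathematics Research Notices*, 2020.

[22] C. A. Rogers and G. C. Shephard, "Convex bodies associated with a given convex body," *Journal of the London Mathematical Society*, vol. 33, 1958.
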